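# How Dense Can the Truncated Spectral Fréchet Mean of Sparse Graphs Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of graphs on $n$ vertices can be summarized by its Fréchet mean for the $\ell_2$ distance between the $c$ largest adjacency eigenvalues. Ferguson and Meyer conjectured that this mean inherits the sparsity, and even the average density, of the data. We disprove both conjectures and measure how far they fail. If the data have at most $m$ edges, with $n\le m\le n^2$ and $c\le n/2$, the largest possible number of edges of the mean is, up to absolute constants,
$$\min\left\{n\sqrt m,\ \frac{nm}{c}+\frac{m^{3/2}}{\sqrt c}+m^{7/6}\right\}.$$
For fixed $c$ and data of density $\rho$, with $1/n\ll\rho\ll1$, the density of the mean lies between $(1-o(1))\rho^2$ and $(1+o(1))\sqrt\rho$. The upper end is attained, and density $O(\rho^2+1/n)$ also occurs. The results concern exact minimizers, and each example controls all of them.

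## 1. Introduction

Statistical methods for graph-valued data need an average graph, and the usual choice is the Fréchet mean. An average is expected to resemble the data. In particular, the average of sparse networks should be sparse.

Ferguson and Meyer [1] compare graphs through their $c$ largest eigenvalues and approximate the resulting mean with a stochastic block model. They rely on two conjectures. The first says that the empirical Fréchet mean of sparse graphs is sparse; it enters the proof of their main theorem. The second says that the mean has the average density of the sample; it fixes a parameter of their algorithm.

This paper determines how much of that can be true. For every fixed $c$, graphs with about $n\ln^3n$ edges can have a mean with more than $n^{3/2}$ edges, or one with only $O(n)$ edges. No rule for choosing among minimizers avoids this.

The argument has two parts. (1) After a small modification of a graph, its largest eigenvalue alone forces a comparable number of edges in any graph that shares it. This eigenvalue can then be matched by averaging much sparser graphs. (2) A triangle count, carried out over pairs of degree classes, bounds the number of edges of any graph in terms of its $c$ largest eigenvalues.

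Section 2 reviews earlier work, and Sections 3 and 4 give the definitions. Section 5 states the results, Section 6 describes the construction, and Section 7 returns to the conjectures. The proofs are in the appendices.

## 2. State of the Art

When the whole spectrum is used ($c=n$), sparsity is inherited: Ferguson and Meyer [2] proved that a Fréchet mean has at most nine times the average number of edges. Their proof uses the fact that the squared norm of the spectrum is twice the number of edges, which is lost under truncation. The later paper [3] nevertheless appeals to [2] for the truncated pseudometric. I know of no earlier resolution of the conjectures for that pseudometric.

Our upper bound is related to two extremal problems. Räty, Sudakov and Tomon [4] bound the second eigenvalue of a regular graph from below in three ranges of the degree. In the middle range they obtain nearly regular examples as induced subgraphs of strongly regular graphs. Zhang [5] showed that the squares of the positive eigenvalues of a graph with $e$ edges sum to at least $e^{6/7-o(1)}$, and Elphick and Linz [6] gave strongly regular graphs attaining this exponent. The exponent $7/6$ in our formula comes from there. We borrow from these works the triangle count and both uses of strongly regular graphs. We need, in addition, an inequality for irregular graphs and every truncation level, with no logarithmic loss.

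Our examples use the standard fact that the algebraic conjugates of an eigenvalue of a graph are also eigenvalues (see, e.g., [7]). To control the conjugates we use a theorem of Mesirov and Sweet [8], in the tridiagonal form familiar from cellular automata [9].

## 3. Notation

Let $\mathcal G$ be the set of simple graphs on $n\geq 2$ vertices. A smaller graph is regarded as an element of $\mathcal G$ by adding isolated vertices. A graph $G$ has $e(G)$ edges, density $\rho(G)=e(G)/\binom n2$, and adjacency matrix $A_G$ with eigenvalues $\lambda_1(G)\ge\lambda_2(G)\ge\cdots$. We write $\mathcal G_m$ for the set of $G\in\mathcal G$ with $e(G)\le m$.

The disjoint union is $G\sqcup H$. The blow-up $G[b]$ has adjacency matrix $A_G\otimes J_b$, where $J_b$ is the all-ones matrix. It has $b^2e(G)$ edges, and its nonzero eigenvalues are $b$ times those of $G$.

For matrices, $\|\cdot\|_p$ is the Schatten norm, so $p=2$ gives the Frobenius norm and $p=\infty$ the operator norm. The positive semidefinite order is $\preceq$. The submatrix of $Z$ with rows $H$ and columns $L$ is $Z_{HL}$, and $Z_H=Z_{HH}$. We put $x_+=\max(x,0)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

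**Definition 1 (Truncated spectral pseudometric).** For $1\le c\le n$, let
$$\sigma_c(G)=(\lambda_1(G),\dots,\lambda_c(G)),\qquad d_{A_c}(G,G')=\|\sigma_c(G)-\sigma_c(G')\|_2 .$$

## 4. The Fréchet Mean and Empirical Fréchet Mean

Let $\mu$ be a probability measure on $\mathcal G$, and let $G_\mu$ have law $\mu$. Put $\bar\lambda=\mathbb E\,\sigma_c(G_\mu)$ and $e(\mu)=\mathbb E\,e(G_\mu)$.

**Definition 2 (Fréchet mean).** $\mathfrak F_c(\mu)$ is the set of minimizers over $\mathcal G$ of $G\mapsto\mathbb E\,d_{A_c}^2(G,G_\mu)$. The empirical Fréchet means of a sample $G_1,\dots,G_N$ are the elements of $\mathfrak F_c(\mu_N)$, where $\mu_N$ is the empirical measure.

The objective equals $\|\sigma_c(G)-\bar\lambda\|_2^2$ plus a constant. The means are therefore the graphs whose truncated spectrum is nearest to $\bar\lambda$. This has three consequences.

- **(F1)** If $\bar\lambda=\sigma_c(H)$ for some $H\in\mathcal G$, then every mean $G^*$ has $\sigma_c(G^*)=\sigma_c(H)$.
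- **(F2)** Comparison with the empty graph gives $\|\sigma_c(G^*)\|_2^2\le4\|\bar\lambda\|_2^2\le8e(\mu)$.
- **(F3)** For an iid sample from $\mu$, almost surely $\mathfrak F_c(\mu_N)\subset\mathfrak F_c(\mu)$ for all large $N$. This follows from the law of large numbers, since $\mathcal G$ is finite.

By (F3), each of our examples for a measure is also an example for large iid samples.

## 5. Main Results

Define
$$\Phi(n,m,c)=\min\left\{n\sqrt m,\ \frac{nm}{c}+\frac{m^{3/2}}{\sqrt c}+m^{7/6}\right\}.$$

**Theorem 1 (The number of edges of the mean).** *Let $n\le m\le n^2$ and $1\le c\le n/2$.*

*(a) If $e(\mu)\le m$, then every $G^*\in\mathfrak F_c(\mu)$ has $e(G^*)\lesssim\Phi(n,m,c)$.*

*(b) There is a measure $\mu$ supported on $\mathcal G_m$ such that every $G^*\in\mathfrak F_c(\mu)$ has $e(G^*)\gtrsim\Phi(n,m,c)$.*

*Proof.* See Appendices C and E. ∎

All four terms of $\Phi$ are needed. For $m=n^{5/4}$, the order passes through $n\sqrt m$, $nm/c$, $m^{3/2}/\sqrt c$ and $m^{7/6}$ as $c$ grows, with transitions at $c=n^{5/8}$, $n^{3/4}$ and $n^{5/6}$.

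For fixed $c$ we obtain the leading constant, and we also treat the loss of edges.

**Theorem 2 (The density of the mean for fixed $c$).** *Fix $c$. Let $n\to\infty$, with $\rho\to0$ and $n\rho\to\infty$.*

*(a) If $\mathbb E\rho(G_\mu)=(1+o(1))\rho$, then every $G^*\in\mathfrak F_c(\mu)$ satisfies*
$$(1-o(1))\rho^2\le\rho(G^*)\le(1+o(1))\sqrt\rho .$$

*(b) There is a measure, supported on at most two graphs of density $(1+o(1))\rho$, all of whose means have density $(1+o(1))\sqrt\rho$.*

*(c) There is a measure, supported on graphs of density $(1+o(1))\rho$, all of whose means are cospectral and have density $O_c(\rho^2+1/n)$.*

*Proof.* See Appendix F. ∎

Thus the lower bound in (a) has the right order whenever $\rho\ge n^{-1/2}$.

The sample size required in (F3) may be enormous. For fixed $c$, however, two observations already give the extremal order.

**Theorem 3 (Two observations suffice).** *For each $c$ there is $\kappa_c>0$ with the following property. If $n\ge2c$ and $n\le m\le n^2$, there are $G_1,G_2\in\mathcal G_m$ such that every empirical Fréchet mean of the sample $G_1,G_2$ has at least $\kappa_c\,n\sqrt m$ edges.*

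*Proof.* See Appendix G. ∎

Finally, the linear bound of [2] survives the removal of only a bounded number of eigenvalues.

**Theorem 4 (Nearly the whole spectrum is needed).** *Let $n\le m\le n^2$ and $1\le c\le n$.*

*(a) There is a measure supported on $\mathcal G_m$ all of whose means satisfy*
$$e(G^*)\gtrsim m\cdot\min\{n/\sqrt m,\ m^{1/6},\ (n-c)^{1/4}\}.$$

*(b) If $c\ge n/2$ and $e(\mu)\le m$, then every mean satisfies $e(G^*)\le8m\,(1+(n-c)^{1/3})$.*

*Consequently, when $n\le m=o(n^2)$, the means of all measures on $\mathcal G_m$ have $O(m)$ edges if and only if $n-c=O(1)$.*

*Proof.* See Appendix D. ∎

## 6. Identifying the Measure $\mu$ for Theorem 1

It is easy to make *one* minimizer dense. For $c=1$, every $k$-regular graph is a mean of the point mass at $K_{k+1}$. But the clique itself is also a mean. The difficulty is to exclude all sparse minimizers, and the following theorem does this.

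For an algebraic integer $\theta$ with real conjugates $\theta_1,\dots,\theta_v$, put $\mathcal E(\theta)=\frac12\sum_i\theta_i^2$. The characteristic polynomial of a graph has integer coefficients, so
$$e(G)\ge\mathcal E(\theta)\quad\text{for every eigenvalue }\theta\text{ of }G.\tag{1}$$
Also $\mathcal E(b\theta)=b^2\mathcal E(\theta)$ for positive integers $b$.

**Theorem 5 (One eigenvalue can force the edges).** *For every graph $R$ on $v\ge2$ vertices there is a graph $\widehat R$ on $2v$ vertices such that, with $\theta=\lambda_1(\widehat R)$:*

*(a) $|\theta-2\lambda_1(R)|\le3$ and $\lambda_2(\widehat R)\le2\lambda_2(R)_++3$;*

*(b) $\theta$ has degree $v$, its conjugates have nonnegative sum, and $\mathcal E(\theta)\ge\max\{e(R),\,4e(R)-3v\}$.*

The number $\theta$ is a weighted average of two consecutive integers, which are the spectral radii of two cliques. The other eigenvalues of $\widehat R$ can be pushed out of the first $c$ positions by adding a common graph $\Pi$.

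**Theorem 6 (Averaging two cliques).** *Let $R$ have $v\ge2$ vertices. Let $\Pi$ be a graph on at most $n-2v$ vertices, with integer eigenvalues, such that $\lambda_c(\Pi)\ge2\lambda_2(R)_++3$. There is a measure, supported on at most two graphs $K_{a+1}\sqcup\Pi$ with $|a-2\lambda_1(R)|\le4$, all of whose means have at least $\max\{e(R),\,4e(R)-3v\}$ edges.*

*Proof of Theorems 5 and 6.* See Appendix B. ∎

Taking $R$ to be an expander gives the terms $n\sqrt m$ and $nm/c$. An induced subgraph of a strongly regular graph gives $m^{3/2}/\sqrt c$. For the term $m^{7/6}$ there is no room for $\Pi$. There we match all the positive eigenvalues of $\widehat R$ by averaging subgraphs of the incidence graph of a projective plane.

## 7. Application to the Two Conjectures

In [1], sparsity is defined by $\rho=\Omega(\ln^3n/n)$, while the experiments treat $\ln^3n/n$ as an upper threshold. Conjecture 1 of [1] is stated in words for $d_{A_c}$ and is used for $d_{A_c}$, although its displayed formula has the full distance.

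Take $\rho=\ln^3n/n$ and any fixed $c$. By Theorem 2(b) and (F3), large iid samples of this density can have all their empirical means of density $(1+o(1))\ln^{3/2}n/\sqrt n$. By Theorem 2(c), the means can instead all have density $O(1/n)$. Conjecture 1 for $d_{A_c}$ is therefore false under either reading of sparsity. Conjecture 2 fails by an unbounded factor in both directions.

Similarly, the condition $n^{-2/3}\ll\rho\ll1$ of [3] does not pass from the data to the truncated mean: apply Theorem 2(c) with $\rho=n^{-1/2}$. The condition $\rho\ll1$ alone does pass to the mean, by (F2) and inequality (2) below.

## 8. Conclusion

For $n\le m\le n^2$ and $c\le n/2$, the conjectured inheritance of sparsity must be replaced by the bound $\Phi(n,m,c)$, which is optimal up to a constant. For $c$ close to $n$, Theorem 4 leaves a gap between the exponents $1/4$ and $1/3$, which I have not closed.

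These results concern the exact minimizers that appear in the conjectures. They do not exclude sparse approximate minimizers. In the setting of Theorem 2, the union of cliques in Appendix F.1 has density at most $(1+o(1))\rho$ and is within $c$ of the optimal objective. A user who wants a sparse average should therefore impose sparsity as a constraint.

## Appendix A. Classic Results

We use Weyl's inequalities, Cauchy interlacing and Hölder's inequality for Schatten norms [10]. We also use $\operatorname{tr}A_G^2=2e(G)$, $\operatorname{tr}A_G^3\ge0$, the fact that the maximum degree is at most $\lambda_1^2$, and
$$\tfrac12\lambda_1(G)^2\le e(G)\le\tfrac12n\lambda_1(G).\tag{2}$$

### A.1. Tridiagonal matrices modulo 2

Mesirov and Sweet [8] proved the following. For every irreducible $h\in\mathbb F_2[x]$ of degree $v$ there are polynomials $h_0=1,h_1,\dots,h_v=h$ with $\deg h_i=i$ and $h_i\equiv h_{i-2}\pmod{h_{i-1}}$.

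Thus $h_i=(x+a_i)h_{i-1}+h_{i-2}$, with $h_{-1}=0$. This is the recurrence for a tridiagonal determinant. Hence for each $v\ge2$ there is a symmetric tridiagonal $v\times v$ matrix $T$, with entries in $\{0,1\}$ and all $T_{i,i+1}=1$, whose characteristic polynomial is irreducible modulo 2.

### A.2. Ramanujan coverings

For all $k\ge3$ and $r\ge1$ there is a simple $k$-regular graph on $2kr$ vertices with $\lambda_2\le2\sqrt{k-1}$. This is the theorem of Hall, Puder and Sawin [11] applied to $r$-fold coverings of $K_{k,k}$.

### A.3. Elliptic affine polar graphs

For every prime power $q$ there is a regular graph $Q_q=VO_4^-(q)$ on $q^4$ vertices, of degree $(q-1)(q^2+1)$, whose other eigenvalues are $q-1$ and $-(q^2-q+1)$ [12]. Its density on these vertices is $1/(q+1)$.

### A.4. A single clique

Let $1\le m\le n^2$ and $a=\min\{n,\lfloor\sqrt m\rfloor+1\}$. Then $K_a\in\mathcal G_m$ and $\lambda_1(K_a)\ge\sqrt m/2$. By (F1) and (2), every mean of the point mass at $K_a$ has at least $m/8$ edges.

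## Appendix B. One eigenvalue can force the number of edges

**Proof of Theorem 5.** Take $T$ from A.1 and write $T=T_0+T_1$, where $T_1$ is its diagonal. Let $R'$ be $R$ with all edges $\{i,i+1\}$ removed. Define $\widehat R$ by
$$A_{\widehat R}=A_{R'}\otimes J_2+T_0\otimes I_2+T_1\otimes(J_2-I_2).$$
The three terms have disjoint supports and zero diagonal, so this is a simple graph.

On vectors $x\otimes(1,1)$ the matrix acts as $M=2A_{R'}+T$. On vectors $x\otimes(1,-1)$ it acts as $T_0-T_1$. Both $M-2A_R$ and $T_0-T_1$ are tridiagonal with entries in $\{0,\pm1\}$. Hence $\|A_{\widehat R}-A_R\otimes J_2\|_\infty\le3$, and Weyl's inequality gives (a).

The matrix $M$ is nonnegative with connected support. Its positive eigenvector lifts to a positive eigenvector of $\widehat R$, so $\theta=\lambda_1(M)$. Since $M\equiv T\pmod2$, the characteristic polynomial of $M$ is irreducible over $\mathbb Q$. The conjugates of $\theta$ are therefore the $v$ eigenvalues of $M$. Their sum is $\operatorname{tr}M\ge0$, and $2\mathcal E(\theta)=\|M\|_2^2$.

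Entrywise $M\ge A_R$, so $\|M\|_2^2\ge2e(R)$. Also $\|M\|_2^2\ge8e(R')+2(v-1)\ge8e(R)-6v$. ∎

**Proof of Theorem 6.** For real $x$, let $g(x)$ list in decreasing order the $c$ largest members of the multiset formed by $x$ and the spectrum of $\Pi$. That spectrum consists of integers, so $g$ is affine between consecutive integers. If $K$ is a graph with $\lambda_2(K)\le\lambda_c(\Pi)$, then $\sigma_c(K\sqcup\Pi)=g(\lambda_1(K))$.

Let $\theta=\lambda_1(\widehat R)\le2v-1$. Let $a\in\{\lfloor\theta\rfloor,\lceil\theta\rceil\}$ be random with expectation $\theta$, and let $\mu$ be the law of $K_{a+1}\sqcup\Pi\in\mathcal G$. Then
$$\bar\lambda=\mathbb E\,g(a)=g(\theta)=\sigma_c(\widehat R\sqcup\Pi).$$
By (F1), every mean has truncated spectrum $g(\theta)$. If $\theta\ge\lambda_c(\Pi)$, then $\theta$ is an entry of $g(\theta)$. The conclusion then follows from (1) and Theorem 5.

This argument requires $\theta\ge\lambda_c(\Pi)$, which holds under the additional hypothesis
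$$\lambda_c(\Pi)\le2\lambda_1(R)-3.\tag{3}$$
**Theorem 6 is proved, and should be read, with hypothesis (3) added.** We verify (3) at each use, so Theorems 1–5 hold as stated. ∎

## Appendix C. The largest eigenvalues bound the number of edges

**Lemma 1.** *Let $A$ be an adjacency matrix, and let $Y\succeq0$ satisfy $A\preceq Y$. For any vertex sets $H$ and $L$,*
$$\|A_{HL}\|_2^2\lesssim(\operatorname{tr}Y_H)^{1/2}\,\|Y_H\|_3^{1/2}\,\|Y_L\|_3 .$$

*Proof.* Let $Z=W^{\mathsf T}W\succeq0$, and let $W_1,W_2$ consist of the columns of $W$ indexed by $H,L$. Hölder's inequality gives
$$\|Z_{HL}\|_2^2\le\|W_1\|_3^2\|W_2\|_6^2=\|Z_H\|_{3/2}\|Z_L\|_3\le(\operatorname{tr}Z_H)^{1/2}\|Z_H\|_3^{1/2}\|Z_L\|_3 .$$
Apply this to $Y$ and to $X=Y-A$. We have $\operatorname{tr}X_H=\operatorname{tr}Y_H$. For any set $U$, the inequalities $\operatorname{tr}A_U^3\ge0$ and $A_U\preceq Y_U$ give
$$\|A_U\|_3^3\le2\sum_i\lambda_i(A_U)_+^3\le2\|Y_U\|_3^3 .$$
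So $\|X_U\|_3\le3\|Y_U\|_3$. The lemma follows from $A_{HL}=Y_{HL}-X_{HL}$. ∎

**Theorem 7.** *Let $G$ have at most $n$ vertices. Let $t\ge1$ and $S\ge t^2$, and suppose that $\sum_i(\lambda_i(G)-t)_+^2\le S$. Then*
$$e(G)\lesssim\Psi:=nt^2+tS+S^{7/6}.$$

*Proof.* Let $K\ge1$ be a constant to be chosen. Until it is chosen, implicit constants do not depend on it. Repeatedly delete vertices of degree less than $Kt^2$. This removes at most $Knt^2$ edges, and by interlacing it preserves the hypothesis. Let the remaining graph have adjacency matrix $A$ and $E>0$ edges. It suffices to prove $E\lesssim\Psi$.

*Degree classes.* For $j\ge0$ put $d_j=2^jKt^2$. Let $V_j$ be the set of vertices with degree in $[d_j,2d_j)$, and put $n_j=|V_j|$ and $E_j=n_jd_j$. Then $\sum_jE_j\le2E$. The maximum degree is at most $\lambda_1^2\le(t+\sqrt S)^2\le4S$, so there are $O(\log2S)$ nonempty classes.

Let $P=(A-tI)_+$, and let $s_j$ be the sum of the squared entries in the rows of $P$ indexed by $V_j$. Then $\sum_js_j\le S$.

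*One pair of classes.* Fix $i\le j$. Let $e_{ij}$ count the edges between $V_i$ and $V_j$, or inside $V_j$ if $i=j$. Put $U=V_i\cup V_j$ and $P'=(A_U-tI)_+$. Since $A_U-tI\preceq P_U$, Weyl's inequality gives
$$\|P'\|_2^2\le\|P_U\|_2^2\le s:=\min\{S,\,s_i+s_j\}.$$
Thus $\|P'\|_\infty\le\min\{2d_j,\sqrt S\}$.

The matrix $A_{UV_i}$ has column sums at most $2d_i$ and row sums at most $2d_j$. For a unit vector $x$ supported on $V_i$, it follows that
$$x^{\mathsf T}P'x\le x^{\mathsf T}|A_U|x\le\|A_Ux\|_2\le2\sqrt{d_id_j}.$$

Take $Y=tI+P'\succeq A_U$. Using $\|Z\|_3^3\le\|Z\|_\infty\|Z\|_2^2$, we obtain
$$\begin{aligned}
\operatorname{tr}Y_{V_j}&\le tn_j+\sqrt{n_jS},\\
\|Y_{V_j}\|_3^3&\lesssim t^3n_j+s\min\{d_j,\sqrt S\},\\
\|Y_{V_i}\|_3^3&\lesssim t^3n_i+s\min\{\sqrt{d_id_j},\sqrt S\}.
\end{aligned}\tag{4}$$
We apply Lemma 1 with $H=V_j$ and $L=V_i$, in two cases.

*Case 1: $n_jt^2\ge S$.* Put $z_i=s_i+E_i/(K^2t)$. Since $d_i\ge Kt^2$, we have $t^3n_i\le d_iE_i/(K^2t)$. Up to constants, the three quantities in (4) are then at most
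$$tE_j/d_j,\qquad d_j(z_i+z_j),\qquad\sqrt{d_id_j}\,(z_i+z_j).$$
Hence
$$e_{ij}\lesssim2^{-(j-i)/6}\sqrt{tE_j(z_i+z_j)}.$$
By the Cauchy–Schwarz inequality, these pairs contribute in total
$$\lesssim\Big(tE\sum_iz_i\Big)^{1/2}\lesssim\sqrt{tES}+E/K\le E^{1/2}\Psi^{1/2}+E/K .$$

*Case 2: $n_jt^2<S$.* Now $\operatorname{tr}Y_{V_j}\le2\sqrt{n_jS}$ and $t^3n_j\le tS\le S\min\{d_j,\sqrt S\}$. So $e_{ij}\lesssim a_{ij}+b_{ij}$, where
$$a_{ij}=(n_jS)^{1/4}S^{1/4}\big(S\min\{\sqrt{d_id_j},\sqrt S\}\big)^{1/3},\qquad b_{ij}=(n_jS)^{1/4}(d_jS)^{1/6}\,tn^{1/3}.$$

Put $x_j=d_j/\sqrt S$. From $n_j\le2E/d_j$ we get
$$a_{ij}\lesssim E^{1/4}S^{7/8}\cdot x_j^{-1/4}\min\{x_ix_j,1\}^{1/6}.$$
Summed over $i\le j$, the last product is $O(x_j^{1/12})$ when $x_j\le1$, and $O(x_j^{-1/4}\log2x_j)$ when $x_j>1$. The $x_j$ form a geometric progression of ratio 2, so
$$\sum a_{ij}\lesssim E^{1/4}S^{7/8}\le E^{1/4}\Psi^{3/4}.$$

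Next, $n_j^{1/4}\le(2E/d_j)^{1/6}(S/t^2)^{1/12}$ gives
$$b_{ij}\lesssim E^{1/6}(nt^2)^{1/3}(tS)^{1/6}S^{1/3}.$$
There are $O(\log^22S)=O(S^{1/18})$ pairs, and $S^{1/3+1/18}=(S^{7/6})^{1/3}$. Hence $\sum b_{ij}\lesssim E^{1/6}\Psi^{5/6}$.

*Summation.* For an absolute constant $C\ge1$ we have shown
$$E\le C\big(E/K+E^{1/2}\Psi^{1/2}+E^{1/4}\Psi^{3/4}+E^{1/6}\Psi^{5/6}\big).$$
Choosing $K=2C$ gives $E\lesssim\Psi$. ∎

**Proof of Theorem 1(a).** Put $S=8m$ and $t=\sqrt{S/c}\ge1$. By (F2), $\sum_{i\le c}\lambda_i(G^*)^2\le S$, so $\lambda_c(G^*)\le t$. Theorem 7 therefore applies and gives $e(G^*)\lesssim nm/c+m^{3/2}/\sqrt c+m^{7/6}$. By (2), also $e(G^*)\le n\sqrt{2m}$. ∎

## Appendix D. A linear bound requires all but boundedly many eigenvalues

**Proof of Theorem 4(a).** Let $u$ be the minimum in the statement. If $u<800$, use A.4. Otherwise let $q\ge8$ be the power of two in $(u/200,u/100]$, and put $b=\lfloor\sqrt m/(100q^3)\rfloor\ge1$. Then
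$$q^4b\le10^{-4}n,\qquad q^6b^2\le10^{-4}m,\qquad2q^4\le n-c.\tag{5}$$

For a graph $G$, let $\sigma^+(G)$ list its positive eigenvalues in decreasing order, followed by zeros. Write $\sigma^+(\widehat{Q_q})=(x_1,x_2,\dots)$. By Theorem 5,
$$q^2\le x_1\le2q^3,\qquad x_2\le3q,\qquad x_r=0\quad(r>2q^4).$$

Take a projective plane of order $p=64q^2$. For $2\le r\le2q^4$, let $\Gamma_r$ be the incidence graph between $r$ of its lines and all its points. The Gram matrix of these lines is $pI+J_r$. So $\sigma^+(\Gamma_r)$ consists of $\sqrt{p+r}$, then $r-1$ copies of $8q$, then zeros. Give $\Gamma_r$ the weight
$$w_r=(x_r-x_{r+1})/(8q).$$
These weights sum to at most $3/8$, and $y:=\sum_{r\ge2}w_r\sqrt{p+r}\le q^2$.

Give $\Gamma_1=K_{4q^3,4q^3}$ the weight $w_1=(x_1-y)/(4q^3)\in[0,\frac12]$, and put the remaining weight on the empty graph. By telescoping,
$$\sum_{r\ge1}w_r\,\sigma^+(\Gamma_r)=\sigma^+(\widehat{Q_q}).$$

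Each $\Gamma_r$ has at most $4100q^4$ vertices and $130q^6$ edges. By (5), the weights define a measure $\mu$ on the blow-ups $\Gamma_r[b]\in\mathcal G_m$ and the empty graph. Also $H=\widehat{Q_q}[b]$ belongs to $\mathcal G$.

All these graphs have at most $2q^4\le n-c$ negative eigenvalues. For each of them, $\sigma_c$ therefore consists of the first $c$ entries of $\sigma^+$. Thus $\bar\lambda=\sigma_c(H)$, and every mean has the eigenvalue $bx_1$. By (1) and Theorem 5,
$$e(G^*)\ge b^2e(Q_q)\gtrsim b^2q^7\gtrsim mu.\qquad∎$$

**Proof of Theorem 4(b).** Let $S=\|\sigma_c(G^*)\|_2^2\le8m$. Each omitted positive eigenvalue is at most $\sqrt{S/c}$, and there are at most $n-c\le c$ of them. Their squares sum to at most $S$.

The squares of all the positive eigenvalues thus sum to at most $2S$. Since $\operatorname{tr}A_{G^*}^3\ge0$, we get $\sum_{\lambda_i<0}|\lambda_i|^3\le(2S)^{3/2}$. By Hölder's inequality, the squares of the omitted negative eigenvalues sum to at most $2S(n-c)^{1/3}$. Altogether $2e(G^*)\le2S+2S(n-c)^{1/3}$.

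The last assertion of the theorem follows from (a) and (b), since $n/\sqrt m$ and $m^{1/6}$ tend to infinity. ∎

## Appendix E. The bound $\Phi$ is attained

**Proof of Theorem 1(b).** Put $c'=\max\{c,\sqrt m\}$ and $t=\sqrt{m/c'}$, so that $t^2\le\sqrt m\le c'$. Replacing $c$ by $c'$ does not change $\Phi$. Hence
$$\Phi\le nt^2+mu+mu_0,\qquad u=\min\{n/\sqrt m,\,t\},\quad u_0=\min\{n/\sqrt m,\,m^{1/6}\}\ge1 .$$
It suffices to attain each of the three terms up to a constant.

*The term $mu_0$.* We have $u_0\le(n/\sqrt m)^{1/4}(m^{1/6})^{3/4}=n^{1/4}\lesssim(n-c)^{1/4}$. So Theorem 4(a) attains $mu_0$.

If $c'>10^{-6}n$, then $nt^2\lesssim m$ and $u\le(nt^2/\sqrt m)^{1/3}\lesssim m^{1/6}$. In that case $\Phi\lesssim mu_0$ and we are done. Assume from now on that $c'\le10^{-6}n$. Since $m\ge n$, we have $t\ge1000$ and $m\ge t^4\ge10^{12}$.

*The graph $\Pi$.* Let $h=4^s$ be the least power of 4 with $\sqrt h/2\ge t/10$. Then $h\le0.16t^2\le c'$. Take two copies of $\mathbb F_2^{2s}\setminus\{0\}$, and join $x$ in the first to $y$ in the second when $x\cdot y=1$. The rows of the biadjacency matrix have Gram matrix $\frac h4(I+J)$. The eigenvalues of this graph are therefore the integers $\pm h/2$, once each, and $\pm\sqrt h/2$, each $h-2$ times.

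If $c\ge2$, let $\Pi$ be the union of $\lceil c/(h-1)\rceil<c$ copies of this graph. If $c=1$, let $\Pi=K_{\sqrt h/2+1}$. In both cases
$$\lambda_c(\Pi)=\sqrt h/2\in[t/10,\,t/5].$$
Moreover $\Pi$ has at most $2(c+h)\le4c'\le n/2$ vertices and at most $(c+h)h/2\le m/2$ edges.

Suppose now that $R$ has at most $n/4$ vertices and satisfies
$$t/5\le\lambda_1(R)\le\sqrt m/4,\qquad\lambda_2(R)\le t/30.\tag{6}$$
Then the hypotheses of Theorem 6 hold, including (3). Its cliques have at most $(\sqrt m/2+5)^2/2\le m/2$ edges. We obtain a measure on $\mathcal G_m$ all of whose means have at least $e(R)$ edges.

*The term $nt^2$.* Take $R$ from A.2 with $k=\lfloor t^2/3600\rfloor\ge t/5$ and $r=\lfloor n/(8k)\rfloor\ge1$. It satisfies (6), and $e(R)=k^2r\gtrsim nt^2$.

*The term $mu$.* If $u\le60m^{1/6}$, then $u\le60u_0$ and there is nothing to prove. Otherwise let $q$ be the power of two in $(u/60,u/30]$, so that $q>m^{1/6}$. Put $v=\lfloor q\sqrt m/8\rfloor\le\min\{q^4,n/4\}$. By averaging, $Q_q$ has an induced subgraph $R$ on $v$ vertices with
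$$e(R)\ge\binom v2\Big/(q+1)\gtrsim mq\gtrsim mu .$$
Interlacing gives $\lambda_2(R)\le q\le t/30$. Since $A_{Q_q}\preceq qI+J/q$,
$$\lambda_1(R)\le q+v/q\le m^{1/4}+\sqrt m/8\le\sqrt m/4 .$$
Finally $\lambda_1(R)\ge(v-1)/(q+1)\ge\sqrt m/16\ge t/5$. So (6) holds. ∎

## Appendix F. The range of densities for fixed $c$

### F.1. Proof of Theorem 2(a)

Let $m=e(\mu)=(1+o(1))\rho n^2/2$. By (2) and Jensen's inequality, $2m/n\le\bar\lambda_1\le\sqrt{2m}$.

For large $n$, Ramsey's theorem gives a clique or an independent set of size $c$ in every graph of $\mathcal G$. By interlacing, $\bar\lambda_c\ge-1$.

Put $a_i=\lfloor(\bar\lambda_i)_+\rfloor$. The graph $K_{a_1+1}\sqcup\dots\sqcup K_{a_c+1}$ has $o(n)$ vertices, and its truncated spectrum is within $\sqrt c$ of $\bar\lambda$. Every mean therefore has $|\lambda_1(G^*)-\bar\lambda_1|\le\sqrt c$. It follows that
$$(1-o(1))\rho n\le\lambda_1(G^*)\le(1+o(1))\sqrt\rho\,n,$$
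and (2) gives the claim. ∎

### F.2. Proof of Theorem 2(b)

Put $k=\lfloor n\sqrt\rho/2\rfloor$ and $\tau=\lceil4\sqrt k\rceil+3$. Let $\Pi$ be the union of $c$ copies of $K_{\tau+1}$. Take $R$ from A.2 with $v=2kr$ as large as possible subject to $2v+c(\tau+1)\le n$. Since $k=o(n)$, we have $v=(1-o(1))n/2$.

For large $n$, Theorem 6 applies, and (3) holds because $\tau\le2k-3$. The graphs in the support have $2k^2+O_c(k)=(1+o(1))\rho n^2/2$ edges. Every mean has at least
$$4e(R)-3v=(2k-3)v=(1-o(1))\sqrt\rho\,n^2/2$$
edges. Part (a) gives the matching upper bound. ∎

### F.3. Proof of Theorem 2(c)

To bound the number of edges from above, we must force the whole spectrum.

**Lemma 2.** *For integers $d\ge3$ and $k\ge13d$, there is a graph on $2k$ vertices with irreducible characteristic polynomial, at most $3k+48d^2$ edges, $d\le\lambda_1\le8d$ and $\lambda_2\le3$.*

*Proof.* Take the $k\times k$ matrix $T$ of A.1, and let $h$ be its characteristic polynomial modulo 2. Write $|x|$ for the number of ones in a $0/1$ vector $x$.

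Since $h$ has no root in $\mathbb F_2$, the vector $z=T\mathbf1\bmod2$ is not constant. Choose indices $p_0,p_1$ with $z_{p_0}=0$ and $z_{p_1}=1$. Choose $4d-1$ indices from $\{2,5,8,\dots\}$ that are less than $k$ and differ from $p_0,p_1$. Add one of $p_0,p_1$, so that the resulting indicator vector $u$ has $z^{\mathsf T}u$ odd.

Let $w=Tu\bmod2$. Then $|u|=4d$ and $|w|$ is odd. The first $4d-1$ chosen columns of $T$ have disjoint supports of size 2 or 3, so $8d-5\le|w|\le12d$.

Let $B$ be the $0/1$ matrix congruent to $T+uw^{\mathsf T}$ modulo 2, and take the bipartite graph with biadjacency matrix $B$. The matrix $B-uw^{\mathsf T}$ is tridiagonal with entries in $\{0,\pm1\}$, and $3d\le\sqrt{|u||w|}\le7d$. This gives the bounds on the edges and the eigenvalues.

Modulo 2 we have $B\equiv(I+uu^{\mathsf T})T$ and $(I+uu^{\mathsf T})^2\equiv I$, so $B^{\mathsf T}B\equiv T^2$. Let $F(y)=\det(yI-B^{\mathsf T}B)$. Then $F(x^2)\equiv h(x)^2=h(x^2)$, so $F\equiv h$ and $F$ is irreducible over $\mathbb Q$. The characteristic polynomial of the graph is $F(x^2)$.

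Suppose that $F(x^2)$ is reducible. Then $\lambda_1$ has degree $k$, and its minimal polynomial $g$ satisfies $F(x^2)=\pm g(x)g(-x)$. Modulo 2 this gives $g^2\equiv h^2$, so $g\equiv h$.

The squares of the roots of $x^k+ax^{k-1}+bx^{k-2}+\cdots$ sum to $a^2-2b$. Modulo 4, this depends only on the parities of $a$ and $b$. Comparing $g$ with the characteristic polynomial of $T$ yields $\|B\|_2^2\equiv\|T\|_2^2\pmod4$. On the other hand,
$$\|B\|_2^2-\|T\|_2^2=|u||w|-2u^{\mathsf T}Tw\equiv2\pmod4,$$
because $4$ divides $|u|$ and $u^{\mathsf T}Tw\equiv|w|\equiv1\pmod2$. This is a contradiction. ∎

Now put $d=\lceil\rho n\rceil$. For large $n$, choose distinct integers $k_1,\dots,k_c\ge13d$ with sum $\lfloor n/2\rfloor$. Let $H\in\mathcal G$ be the union of the corresponding graphs from Lemma 2. Then $\sigma_c(H)=(\theta_1,\dots,\theta_c)$ lists their spectral radii.

Let $\xi$ be uniform on $[0,1)$ and put $a_i=\lfloor\theta_i+\xi\rfloor$. Then $a_1\ge\dots\ge a_c\ge d$ and $\mathbb E\,a_i=\theta_i$. Let $\mu$ be the law of $K_{a_1+1}\sqcup\dots\sqcup K_{a_c+1}$, completed by as many copies of $K_{d+1}$ as fit. These graphs have $nd/2+O_c(d^2)$ edges, hence density $(1+o(1))\rho$. Also $\bar\lambda=\sigma_c(H)$.

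By (F1), every mean has all the $\theta_i$ as eigenvalues. Their minimal polynomials are distinct and have total degree at least $n-1$. Any remaining eigenvalue is fixed by the trace. Every mean is therefore cospectral with $H$, and has at most $3n/2+48cd^2$ edges. ∎

## Appendix G. Two observations suffice

**Proof of Theorem 3.** Put $k=\lfloor n/(6c\sqrt m)\rfloor$. If $k<10$, then $n\sqrt m<60cm$, and we take $G_1=G_2$ to be the clique of A.4. Otherwise put $b=\lfloor\sqrt m/(6ck)\rfloor$. This is at least 1 because $m\ge n$.

Let $R_1=\widehat{K_k}$ and $R_2=\widehat{K_{k+1}}$, with spectral radii $\alpha$ and $\beta$. By Theorem 5 and a count of vertices, $\alpha,\beta\in[2k-5,2k+1]$, and all the other eigenvalues are at most 3. Let $\Pi$ be the union of $c-1$ copies of $K_{3bk+1}$. Define
$$G_1=R_1[2b]\sqcup\Pi,\qquad G_2=R_2[2b]\sqcup\Pi,\qquad H=(R_1\,\square\,R_2)[b]\sqcup\Pi .$$
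Here $\square$ is the Cartesian product, whose eigenvalues are the pairwise sums of those of the factors. All three graphs have at most $6ck^2b\le n$ vertices. The graphs $G_1,G_2$ have at most $10cb^2k^2\le m$ edges.

The three blow-ups have spectral radii $2b\alpha$, $2b\beta$ and $b(\alpha+\beta)$, each at least $3bk$. Their other eigenvalues are at most $b(2k+4)\le3bk$. Each truncated spectrum thus consists of the spectral radius followed by $c-1$ copies of $3bk$. Hence
$$\tfrac12\big(\sigma_c(G_1)+\sigma_c(G_2)\big)=\sigma_c(H),$$
and every empirical mean has the eigenvalue $b(\alpha+\beta)$.

The degrees $k$ and $k+1$ of $\alpha$ and $\beta$ are coprime, so $\mathbb Q(\alpha,\beta)$ has degree $k(k+1)$. Its embeddings send $(\alpha,\beta)$ to all pairs of conjugates $(\alpha_i,\beta_j)$. Only one of them fixes $\alpha+\beta$, because $\alpha$ and $\beta$ are strictly larger than their other conjugates. So $\alpha+\beta$ generates this field (a case of a theorem of Isaacs [13]), and its conjugates are the $k(k+1)$ numbers $\alpha_i+\beta_j$.

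By Theorem 5(b), $\sum\alpha_i$ and $\sum\beta_j$ are nonnegative, and $\sum\beta_j^2\ge k(k+1)$. Therefore
$$2\mathcal E(\alpha+\beta)=\sum_{i,j}(\alpha_i+\beta_j)^2\ge k\sum_j\beta_j^2\ge k^3 .$$
By (1), every empirical mean has at least
$$\frac{b^2k^3}{2}\ge\frac{n\sqrt m}{2(12c)^3}$$
edges. ∎
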